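\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\R{\mathbf{R}}
\def\cP{\mathcal{P}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cT{\mathcal{T}}
\def\cF{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cas}{cas}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{Using Near-Critical Values to Obtain Sharp Rates for L-BFGS in Neural Network Training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case rate at which the modified L-BFGS method of Lee and Wright reduces the gradient of a neural network objective with weight decay. Their bound on the smallest gradient norm after $t$ iterations is $O(t^{-1/2})$. If the activation has $k$ continuous derivatives and the hidden layers have $p<k$ weights, we improve this bound to $O(t^{-(k-1)/(k+p-2)})$. Every infinitely differentiable activation thus gives $O(t^{-1+\zeta})$ for all $\zeta>0$, with no convexity, nondegeneracy, or {\L}ojasiewicz assumption. Networks with one hidden node show that our worst-case bound is exact up to a constant, and that the exponent $1/2$ is optimal when $k\le p$. For a fixed $\tanh$ architecture we obtain the rate $1/t$ up to logarithms, with a constant that is polynomial in the sample size and the inverse weight decay. This exponent is also optimal. The worst-case upper bounds extend to SpaRSA with group-LASSO regularization.
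\end{abstract}

\section{Introduction}

The L-BFGS method \cite{LN} is a standard tool for training neural networks of moderate size. Because the objective is nonconvex, curvature pairs are often screened by a cautious rule of the kind introduced in \cite{LF}. Lee and Wright \cite{LW} used such a method to train classifiers for line outages in power grids. For any twice continuously differentiable activation and any positive weight decay, they proved that
\begin{equation}\label{eq:old}
\min_{0\le i\le t}\|\nabla f(W^i)\|=O(t^{-1/2}),
\end{equation}
and deduced that some accumulation point is stationary. They also proved, without a rate, that the accumulation points of SpaRSA \cite{WNF} on a group-sparse version of the problem are stationary. In this paper, we find the correct exponent in \eqref{eq:old} for each degree of smoothness.

Later analyses of safeguarded L-BFGS keep the exponent $1/2$ or assume more about the stationary points. Mannel \cite{Man} proves stationarity of all cluster points under weak assumptions, and linear convergence under local strong convexity. A linear rate under a Kurdyka--{\L}ojasiewicz (KL) type inequality appears in \cite{MAM}. Li \cite{Li} proves \eqref{eq:old} for a two-sided safeguard, with constants independent of the dimension. On a fixed objective, bounds of this kind can be refined from $O$ to $o$ \cite{GST}. The exponent $1/2$ is known to be tight for steepest descent \cite{CGT} and for general first-order methods \cite{CDHS}, but the examples use unbounded iterates or a dimension that grows with the accuracy. Neither occurs for a fixed architecture with weight decay. Faster algorithms designed for low dimension are given in \cite{BM}; they are not line-search methods.

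Another line of work applies to analytic or definable objectives, such as $\tanh$ networks. There the KL inequality gives iterate sequences of finite length \cite{AMA,ABS} and a rate $o(1/t)$; see Josz \cite{Josz} for the gradient method and \cite{DK} for length bounds for gradient flows. For one fixed $\tanh$ problem, that rate is asymptotically better than ours. However, it comes with no polynomial bound on its constants in terms of the sample size, and the KL inequality can fail for $C^\infty$ functions. Our worst-case bounds involve only the size of the level set and of the derivatives.

Our approach is to count function values. The proof of \eqref{eq:old} observes that an iteration with gradient norm about $\delta$ lowers $f$ by at least a multiple of $\delta^2$, and then divides the whole range of $f$ by $\delta^2$. But such an iteration can occur only at a value that $f$ takes at a nearly stationary point. Yomdin's quantitative Sard theorem \cite{Yom} shows that there are few such values. We prove a version of his estimate that admits the group-LASSO term and removes the output layer from the dimension count. For the lower bounds, we adapt the idea behind Whitney's example \cite{Whi} to build a long valley that the iterates cannot leave, and we realize this valley as a training objective. To our knowledge, the resulting complexity bounds are new even for steepest descent.

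Section~\ref{sec:model} describes the model. Section~\ref{sec:alg} recalls the algorithms and states the upper bounds, and Section~\ref{sec:lower} states the lower bounds. All proofs are in the Appendix.

\section{Neural Network and Smoothness Classes}\label{sec:model}

\subsection{Training Problem}

We use the model of \cite{LW}. The data are pairs $(x_i,y_i)\in\R^{d_0}\times\{1,\dots,K\}$, $i=1,\dots,n$. There are $N\ge1$ hidden layers, with weights $W_j\in\R^{d_j\times d_{j-1}}$ for $j=1,\dots,N+1$, where $d_{N+1}=K$. Setting $x_i^0=x_i$ and $x_i^j=\sigma(W_jx_i^{j-1})$, with $\sigma$ applied componentwise, we define
\begin{align*}
f(W)&=\sum_{i=1}^n\ell(W_{N+1}x_i^N,y_i)+\frac{\epsilon}{2}\|W\|^2,\\
\ell(z,y)&=-z_y+\log\sum\nolimits_{j=1}^Ke^{z_j},
\end{align*}
where $\epsilon>0$. We view $W$ as a Euclidean vector $(u,v)$, in which $v=W_{N+1}$ and $u\in\R^p$ collects the $p=\sum_{j=1}^Nd_jd_{j-1}$ \emph{hidden weights}.

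For disjoint groups $G_s$ of input features and $\tau\ge0$, the sparse objective is
\[
L(W)=f(W)+\Omega(u),\quad \Omega(u)=\tau\sum\nolimits_s\|(W_1)_{\cdot G_s}\|.
\]
Subgradients of $\Omega$ have norm at most $\tau\sqrt{d_0}$. We measure stationarity by
\[
\omega(W)=\dist\bigl(0,\nabla f(W)+\partial\Omega(u)\times\{0\}\bigr),
\]
which equals $\|\nabla f(W)\|$ when $\tau=0$.

\subsection{Smoothness Classes}

An \emph{instance} consists of an activation, a data set, and an initial point $W^0$. Let $\cL=\{W\mid L(W)\le L(W^0)\}$, and let $B(R)$ be the closed ball of radius $R$ about the origin. For an integer $k\ge2$, the class $\cP_k(R,\Lambda)$ contains the instances with $\sigma\in C^k$, $\cL\subset B(R)$, and
\[
\|\nabla^jf\|\le\Lambda\ \text{ on } B(R+1),\qquad j=1,\dots,k.
\]
Since $L(W)\ge\epsilon\|W\|^2/2$, every instance with $\sigma\in C^k$ lies in such a class. The hypothesis of \cite{LW} is the case $k=2$.

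\section{Optimization Algorithms and Their Rates}\label{sec:alg}

\subsection{The Two Methods}

Fix $\beta,\gamma\in(0,1)$ and write $s_t=W^{t+1}-W^t$. If an iterate is stationary, we keep the sequence constant from then on.

The \emph{modified L-BFGS} method applies when $\tau=0$. It has a memory $m$ and a threshold $\tilde\epsilon>0$. With $y_j=\nabla f(W^{j+1})-\nabla f(W^j)$, it stores the latest $m$ pairs, or as many as exist, that satisfy $y_j^Ts_j\ge\tilde\epsilon\|s_j\|^2$. If no pair is stored, then $B_t=I$. Otherwise $B_t$ starts from $(y^Ts/y^Ty)I$, formed from the newest pair, and is updated with each stored pair in chronological order:
\begin{equation}\label{eq:update}
B\leftarrow\Bigl(I-\frac{sy^T}{y^Ts}\Bigr)B\Bigl(I-\frac{ys^T}{y^Ts}\Bigr)+\frac{ss^T}{y^Ts}.
\end{equation}
The step is $s_t=-\eta_tB_t\nabla f(W^t)$, where $\eta_t$ is the largest of $1,\beta,\beta^2,\dots$ for which $f(W^{t+1})\le f(W^t)+\gamma\nabla f(W^t)^Ts_t$.

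\emph{SpaRSA} applies for any $\tau\ge0$. It takes $W^{t+1}$ to be the minimizer of
\[
\nabla f(W^t)^T(W-W^t)+\frac{\alpha_t}{2}\|W-W^t\|^2+\Omega(u).
\]
The value $\alpha_t$ starts in a fixed interval $[\alpha_{\min},\alpha_{\max}]\subset(0,\infty)$ and is divided by $\beta$ until $L(W^{t+1})\le L(W^t)-\gamma\alpha_t\|s_t\|^2/2$.\footnote{This test is written with $f$ in \cite{LW}. We use the full objective, as in \cite{WNF}.}

\subsection{Iteration Bounds}

We bound the total number of iterations at which the stationarity measure is large,
\[
T(\delta)=\#\{t\ge0\mid\omega(W^t)\ge\delta\}.
\]
This number also bounds the first index at which $\omega(W^t)<\delta$. Define
\[
\theta(k,p)=\min\Bigl\{2,\ 1+\frac{p-1}{k-1}\Bigr\}.
\]

\begin{theorem}\label{th:upper}
Fix the architecture and the parameters of either method. The following hold for all $\delta\in(0,1]$.
\begin{enumerate}
\item[(a)] Every instance in $\cP_k(R,\Lambda)$ satisfies
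\[
T(\delta)\le C\delta^{-\theta(k,p)},
\]
where $C$ depends only on $k,R,\Lambda,\epsilon,\tau$.
\item[(b)] Let $\sigma\in C^k$, $\tau=0$, and $r\ge1$. If $\nabla^2f$ has nullity at most $r$ at every stationary point in $\cL$, then $T(\delta)\le C\delta^{-\theta(k,r)}$, where $C$ depends on the instance.
\item[(c)] Suppose that $\sigma$ extends holomorphically, with polynomial growth, to a strip around the real axis. Let $S\ge2$ be an upper bound on $n,\epsilon,1/\epsilon,\tau,\|W^0\|$, and all $\|x_i\|$. Then
\[
T(\delta)\le S^C\,\delta^{-1}\log^C(e/\delta),
\]
where $C$ depends only on $\sigma$.
\end{enumerate}
\end{theorem}

The exponent in (b) does not involve the size of the network. For example, $r=1$ gives the rate $O(1/t)$ for every $C^2$ activation. Part (c) covers $\tanh$, the sigmoid, and softplus.

\begin{corollary}
For both methods, if $\sigma\in C^k$ with $k>p$, then
\[
\min_{0\le i\le t}\omega(W^i)=O\bigl(t^{-(k-1)/(k+p-2)}\bigr).
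\]
If $\sigma\in C^\infty$, then for every architecture and every $\zeta>0$,
\[
\min_{0\le i\le t}\omega(W^i)=O(t^{-1+\zeta}),\qquad\sum_{t=0}^\infty\omega(W^t)^{1+\zeta}<\infty.
\]
\end{corollary}
\begin{proof}
The minimum is below $\delta$ whenever $t\ge T(\delta)$, so the first claim follows from (a). For $\sigma\in C^\infty$, choose $k$ with $\theta(k,p)<1+\zeta$. This gives the rate. The series converges because $\omega$ is bounded on $\cL$ and $\sum_{j\ge0}2^{-j(1+\zeta)}T(2^{-j})<\infty$.
\end{proof}

\section{Worst-Case Instances}\label{sec:lower}

The exponents in parts (a) and (c) cannot be reduced. Both examples have $\tau=0$, one hidden node, and two classes. They apply to modified L-BFGS with any fixed $m,\tilde\epsilon,\beta,\gamma$.

\begin{theorem}\label{th:lower}
Let $k\ge2$, $p\ge1$, and $\epsilon>0$. There are $R,\Lambda,c>0$ with the following property. For every sufficiently small $\delta>0$, some instance in $\cP_k(R,\Lambda)$ with $p$ hidden weights has $\|\nabla f(W^t)\|\ge\delta$ for all
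\[
t<\begin{cases}c\,\delta^{-\theta(k,p)}&\text{if }k\ne p,\\ c\,\delta^{-2}\log^{-k}(1/\delta)&\text{if }k=p.\end{cases}
\]
\end{theorem}

As is usual for worst-case bounds, the instance (including its sample size) depends on $\delta$, while the class does not. Taking $k=2$ and $p=3$ shows that \eqref{eq:old} is the exact worst-case order under the hypothesis of \cite{LW}. The additional smoothness in our improvement is therefore necessary.

\begin{theorem}\label{th:tanh}
For every $\zeta>0$, there are a data set, a value $\epsilon>0$, and a constant $c>0$ for which the $\tanh$ network with three weights has the following property. For every sufficiently small $\delta>0$, some $W^0$ in a fixed ball gives $\|\nabla f(W^t)\|\ge\delta$ for all $t<c\,\delta^{-1+\zeta}$.
\end{theorem}

\section{Conclusions}

We have found the worst-case exponent of modified L-BFGS as a function of the smoothness $k$ and the number $p$ of hidden weights. It equals $1/2$ for $k\le p$ and increases to $1$ as $k$ grows beyond $p$. The bounds agree up to constants, except for a logarithmic gap at $k=p$. Our constants grow quickly with the number of weights, so the results describe the dependence on accuracy and do not predict running times for large networks.

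\appendix

Unsubscripted constants $C$ and $c$ are positive and may change from line to line.

\subsection{Key Lemmas for the Rate Analysis}

The first lemma repeats the descent analysis of \cite{LW,WNF}, keeping track of the constants.

\begin{lemma}\label{lem:descent}
On $\cP_2(R,\Lambda)$, both methods satisfy
\begin{equation}\label{eq:dec}
L(W^t)-L(W^{t+1})\ge a\,\omega(W^{t+1})^2,
\end{equation}
where $a=(2+\Lambda+\tau)^{-C}$ and $C$ depends only on $d_0$ and the algorithm parameters. Modified L-BFGS also satisfies
\begin{equation}\label{eq:strong}
\begin{aligned}
f(W^t)-f(W^{t+1})&\ge a\|s_t\|\max\{\|s_t\|,\|\nabla f(W^t)\|\},\\
a\|s_t\|&\le\|\nabla f(W^t)\|.
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
Consider L-BFGS. By induction the iterates lie in $\cL$, so each stored pair has $\|y\|\le\Lambda\|s\|$ and $y^Ts\ge\tilde\epsilon\|s\|^2$. The initial scaling thus lies in $[\tilde\epsilon/\Lambda^2,1/\tilde\epsilon]$. An update \eqref{eq:update} produces a positive definite matrix of norm at most $(1+\Lambda/\tilde\epsilon)^2\|B\|+1/\tilde\epsilon$. It changes $B^{-1}$ by subtracting a positive semidefinite matrix and adding $yy^T/y^Ts$, whose norm is at most $\Lambda^2/\tilde\epsilon$. Hence $M_2I\preceq B_t\preceq M_1I$, with $M_1$ and $1/M_2$ polynomially bounded in $\Lambda$.

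Let $g=\nabla f(W^t)$, and note that $\|B_tg\|^2\le M_1g^TB_tg$. For $\eta\le(1-\gamma)/(\Lambda M_1)$, the trial point lies in $B(R+1)$ and is accepted, by Taylor's theorem. Therefore $\eta_t\ge\bar\eta:=\min\{1,\beta(1-\gamma)/(\Lambda M_1)\}$, and
\begin{gather*}
\bar\eta M_2\|g\|\le\|s_t\|\le M_1\|g\|,\\
f(W^t)-f(W^{t+1})\ge\gamma\|s_t\|^2/M_1.
\end{gather*}
Together with $\|\nabla f(W^{t+1})\|\le\|g\|+\Lambda\|s_t\|$, these inequalities give \eqref{eq:dec} and \eqref{eq:strong}.

A SpaRSA trial step satisfies $\alpha s=-g-\xi$, where $\xi$ is a subgradient of the regularizer at $W^t+s$. If $\alpha\ge\Lambda+\tau\sqrt{d_0}$, then $\|s\|\le1$, and convexity of $\Omega$ gives
\[
L(W^t+s)-L(W^t)\le(g+\xi)^Ts+\tfrac{\Lambda}{2}\|s\|^2\le-\tfrac{\alpha}{2}\|s\|^2.
\]
Thus $\alpha_{\min}\le\alpha_t\le\max\{\alpha_{\max},(\Lambda+\tau\sqrt{d_0})/\beta\}$. Since $\omega(W^{t+1})\le(\Lambda+\alpha_t)\|s_t\|$, the acceptance test implies \eqref{eq:dec}.
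\end{proof}

Let $\cN(\delta)$ be the least number of intervals of length $\delta^2$ that cover the set of near-critical values
\[
\{L(W)\mid W\in\cL,\ \omega(W)\le\delta\}.
\]
Put $\Delta=L(W^0)-\min L\le2R(\Lambda+\tau\sqrt{d_0})$.

\begin{lemma}\label{lem:count}
We have $T(\delta)\le1+\Delta/(a\delta^2)$ and, for any $\delta_0>0$,
\[
T(\delta)\le1+\frac{4\Delta}{a\delta_0^2}+\Bigl(1+\frac4a\Bigr)\sum_{j\ge1,\ 2^j\delta\le\delta_0}\cN(2^j\delta).
\]
\end{lemma}
\begin{proof}
Summing \eqref{eq:dec} gives the first bound. It also shows that at most $4\Delta/(a\delta_0^2)$ indices $t\ge1$ have $\omega(W^t)\ge\delta_0/2$. Each remaining index $t\ge1$ counted by $T(\delta)$ has $\delta'/2\le\omega(W^t)<\delta'$ for some $\delta'=2^j\delta\le\delta_0$ with $j\ge1$. For fixed $\delta'$, the corresponding values $L(W^t)$ are at least $a\delta'^2/4$ apart, by \eqref{eq:dec}. An interval of length $\delta'^2$ contains at most $1+4/a$ of them.
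\end{proof}

For $\Omega=0$, the next two lemmas are forms of Yomdin's estimates \cite{Yom}. The device of selecting a curve that meets each level set is familiar from that work and from \cite{Kur}. In both lemmas, $\Omega$ is any nonnegative multiple of a sum of norms of disjoint groups of coordinates in $\R^q$.

We use effective quantifier elimination \cite[Chs.~11, 14]{BPR} in the following form. If a subset of $\R$ is defined by a first-order formula with at most $s$ variables and $s$ polynomials of degree at most $k\ge2$, then it is a union of at most $k^{C(s)}$ intervals, points included.

\begin{lemma}\label{lem:poly}
Let $P$ be a polynomial on $\R^q$ of degree at most $k\ge2$, and let $Q$ be a closed cube of side $h$. Define
\[
Z=\{u\in Q\mid\dist(0,\nabla P(u)+\partial\Omega(u))\le\delta\}.
\]
Then $Y=(P+\Omega)(Z)$ is a union of at most $k^C$ intervals of total length at most $k^C\delta h$, where $C$ depends only on $q$.
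\end{lemma}
\begin{proof}
The set $Z$ is compact and semialgebraic. For $y\in Y$, let $u(y)$ be the lexicographically smallest point of $Z$ at which $P+\Omega=y$. The set $Y$ and all sets $\{y\in Y\mid u_i(y)=b\}$ are defined by formulas of degree at most $2k$, whose numbers of variables and polynomials are bounded in terms of $q$. Each of these sets therefore has at most $k^C$ components.

After finitely many points are removed, $Y$ is a finite union of open intervals on which $u$ and $\Omega\circ u$ are $C^1$ and each $u_i$ is constant or strictly monotone. Consequently $u_i(y)=b$ has at most $k^C$ solutions for all but finitely many $b$. Since $u_i$ takes values in an interval of length $h$, a change of variables gives $\int_Y|u_i'|\le k^Ch$.

Fix $y$ in one of these open intervals, and choose $\xi\in\partial\Omega(u(y))$ with $\|\nabla P(u(y))+\xi\|\le\delta$. The function $\Omega(u(\cdot))-\xi^Tu(\cdot)$ is minimized at $y$, so $(\Omega\circ u)'(y)=\xi^Tu'(y)$. Differentiating $(P+\Omega)(u(y))=y$ yields
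\[
1=(\nabla P(u(y))+\xi)^Tu'(y)\le\delta\sum\nolimits_i|u_i'(y)|.
\]
Integration over $Y$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:cube}
Let $\delta\in(0,1]$, and let $Q\subset\R^q$ be a cube of side $h=\delta^{1/(k-1)}$. Suppose that $g\in C^k$ and $\|\nabla^kg\|\le C_0$ on $Q$. Then the $C_0\delta^2$-neighborhood of
\[
\{(g+\Omega)(u)\mid u\in Q,\ \dist(0,\nabla g(u)+\partial\Omega(u))\le C_0\delta\}
\]
is covered by $Ch/\delta$ intervals of length $\delta^2$, where $C$ depends only on $k,q,C_0$.
\end{lemma}
\begin{proof}
The Taylor polynomial $P$ of degree $k-1$ at the center of $Q$ satisfies $|g-P|\le Ch^k=C\delta h$ and $\|\nabla g-\nabla P\|\le C\delta$ on $Q$. Since $\delta\le h$, the neighborhood in question lies within $C\delta h$ of the set $Y$ of Lemma~\ref{lem:poly}, taken with tolerance $C\delta$. It is thus contained in $C$ intervals of total length $C\delta h$. These are covered by $C+Ch/\delta\le2Ch/\delta$ intervals of length $\delta^2$.
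\end{proof}

\subsection{Proof of the Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{th:upper}(a)]
Because $\ell$ is convex, $f(u,\cdot)$ is $\epsilon$-strongly convex. Let $\phi(u)$ be its minimizer, and set $g(u)=f(u,\phi(u))$. The implicit function theorem gives $\phi\in C^{k-1}$. Since $\nabla g(u)=\nabla_uf(u,\phi(u))$, we have $g\in C^k$.

Let $U$ be the projection of $\cL$ on the $u$-coordinates. If $u_0\in U$, then $(u_0,\phi(u_0))\in\cL$. For $\|u-u_0\|\le\epsilon/(\epsilon+\Lambda)$, strong convexity gives
\[
\|\phi(u)-\phi(u_0)\|\le\frac{\|\nabla_vf(u,\phi(u_0))\|}{\epsilon}\le\frac{\Lambda}{\epsilon}\|u-u_0\|,
\]
so $(u,\phi(u))\in B(R+1)$. Repeated differentiation of $\nabla\phi=-(\nabla^2_{vv}f)^{-1}\nabla^2_{vu}f$ now shows that $\|\nabla^kg\|\le C$ on this neighborhood of $U$.

If $W=(u,v)\in\cL$ and $\omega(W)\le\delta$, then $\|v-\phi(u)\|\le\delta/\epsilon$. Since $\nabla_vf(u,\phi(u))=0$, it follows that
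\begin{equation}\label{eq:reduce}
|f(W)-g(u)|\le C\delta^2,\quad\|\nabla_uf(W)-\nabla g(u)\|\le C\delta.
\end{equation}
Cover $U$ by $Ch^{-p}$ cubes of side $h=\delta^{1/(k-1)}$ centered in $U$. For $\delta$ below a constant $\delta_0$, these cubes lie in the neighborhood above. Lemma~\ref{lem:cube} and \eqref{eq:reduce} then give
\[
\cN(\delta)\le Ch^{1-p}/\delta=C\delta^{-1-(p-1)/(k-1)}.
\]
The sum in Lemma~\ref{lem:count} is therefore dominated by a geometric series. The two bounds of that lemma give the two exponents in the definition of $\theta(k,p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}(b)]
At a stationary point $W^*\in\cL$, choose new orthonormal coordinates $(u,v)$ in which $u\in\R^q$, $q\le r$, ranges over the kernel of $\nabla^2f(W^*)$. Then $\nabla^2_{vv}f(W^*)$ is invertible. Near $W^*$, the equation $\nabla_vf=0$ has a $C^{k-1}$ solution $v=\phi(u)$, and $\|v-\phi(u)\|\le C\|\nabla_vf(u,v)\|$. As before, $g(u)=f(u,\phi(u))$ is $C^k$ and \eqref{eq:reduce} holds.

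For small $\delta$, the near-critical values attained in a smaller neighborhood of $W^*$ are therefore covered by $Ch^{1-q}/\delta$ intervals of length $\delta^2$ if $q\ge1$, and by $C$ such intervals if $q=0$. Finitely many of these neighborhoods cover the stationary points in $\cL$. By compactness, they contain every $W\in\cL$ with $\|\nabla f(W)\|\le\delta$ once $\delta$ is small. Thus $\cN(\delta)\le Ch^{1-r}/\delta$, and Lemma~\ref{lem:count} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}(c)]
Polynomial growth of $\sigma$ gives $L(W^0)\le S^C$, so we may take $R\le S^C$. For $W\in B(R+1)$, the inputs and outputs of all nodes are bounded by $S^C$. By Cauchy's estimate, $\sigma'$ has polynomial growth on a narrower strip. Induction over the layers then gives a radius $\rho=S^{-C}$ with the following property: complex perturbations of the weights by at most $\rho$ keep all hidden-node inputs in that strip, and change each output $z_j$ by at most $1/2$.

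Such a perturbation multiplies $\sum_je^{z_j}$ by a number within $e^{1/2}-1<1$ of $1$. Hence $f$ is holomorphic and bounded by $S^C$ on the polydisc of radius $\rho$ about $W$. Cauchy's estimates show that the instance lies in $\cP_2(R,S^C)$, so $1/a$ and $\Delta$ are at most $S^C$. They also show that on a cube of side $h=c\rho\le1$ centered at $W$, the Taylor polynomial of degree $k$ approximates both $f$ and $\nabla f$ within $S^C2^{-k}$.

Choose $2\le k\le C\log(S/\delta)$ so that this error is at most $\delta^2$. We apply Lemma~\ref{lem:poly} in all the variables $W$, with tolerance $2\delta$. The near-critical values from one cube are covered by $k^C/\delta$ intervals of length $\delta^2$, and $S^C$ cubes cover $\cL$. Therefore $\cN(\delta)\le S^C\delta^{-1}\log^C(e/\delta)$ for $\delta\le1$. Lemma~\ref{lem:count} with $\delta_0=1$ gives the result.
\end{proof}

\subsection{Construction of a Long Valley}

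We start from Peano's curve and widen the gaps between its blocks. As in \cite{Whi}, the gaps leave room to interpolate smoothly between different function values. In the next two lemmas, constants depend only on $k$ and $p$.

\begin{lemma}\label{lem:curve}
There is a sequence $h_J\downarrow0$, with $h_J/h_{J+1}$ bounded, such that for each $h=h_J$ there is a smooth unit-speed curve $\Gamma:[0,\lambda]\to[0,1]^p$ with the following properties. First, $\|\Gamma^{(j)}\|\le Ch^{1-j}$ for $1\le j\le k+1$. Second,
\begin{equation}\label{eq:chord}
|s-s'|\le C(\varrho+h^{1-k}\varrho^k),\quad\varrho=\|\Gamma(s)-\Gamma(s')\|.
\end{equation}
Third,
\begin{equation}\label{eq:length}
\lambda\ge\begin{cases}c\,h^{1-\min\{k,p\}}&\text{if }k\ne p,\\ c\,h^{1-k}\log^{-k}(1/h)&\text{if }k=p.\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
\emph{Ordering the grid.} List $\{0,1,2\}^p$ with the last coordinate varying slowest and the others listed recursively, in reverse order when the last coordinate is $1$. The list runs from $(0,\dots,0)$ to $(2,\dots,2)$. By induction on $p$, each move from a point $b$ changes one coordinate $i$ by $(-1)^{\sum_{l\ne i}b_l}$.

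Order $\{0,\dots,3^J-1\}^p$ recursively by visiting its $3^p$ subgrids according to this list. In subgrid $b$, use the order for $J-1$, reflected in each coordinate $i$ for which $\sum_{l\ne i}b_l$ is odd. Each subgrid is traversed between opposite corners, and the rule for the moves shows that its last point is adjacent to the first point of the next. Call an aligned subgrid of side $3^j$ a \emph{$j$-block}. We have obtained a path along grid edges that visits the points of each block consecutively.

\emph{Stretching the grid.} Put $g_j=3^{pj/k}$. In every coordinate, give the gap between $i-1$ and $i$ the width $g_j$, where $3^j$ is the largest power of $3$ dividing $i$. Define $h_J$ by letting $1/h_J$ be the side of the stretched grid:
\[
1/h_J=2\sum\nolimits_{j=0}^{J-1}3^{J-1-j}g_j.
\]
This has order $3^J$ for $p<k$, order $J3^J$ for $p=k$, and order $3^{pJ/k}$ for $p>k$.

The length $l_j$ of the stretched path within a $j$-block satisfies $l_0=0$ and $l_{j+1}=3^pl_j+(3^p-1)g_j$. Since $k\ge2$, we have $3^{pj}-1\le l_j\le C3^{pj}$. For distinct vertices $z,z'$, let $j$ be the largest index for which they lie in different $j$-blocks. Then $\|z-z'\|\ge g_j$, so the path length between them is at most
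\begin{equation}\label{eq:vertices}
l_{j+1}\le Cg_j^k\le C\|z-z'\|^k.
\end{equation}

Now take points $x,x'$ on different edges of the path, and let $\varrho=\|x-x'\|$. We claim that each lies within $C\varrho$ of an endpoint of its edge. Suppose first that the edges do not cross the same gap in the same coordinate. If the edge of $x$ crosses a gap in coordinate $i$, then $x_i'$ is outside the interior of that gap, so $x$ is within $\varrho$ of an endpoint. The same holds for $x'$.

Suppose instead that both edges cross the same gap, of width $g_j$. Their endpoints $z\ne z'$ on one side of the gap satisfy $\|z-z'\|\le\varrho$. If these lie in different $j$-blocks, then $\varrho\ge g_j$. Otherwise they are the first and last vertices of one $j$-block, because each has an edge leaving it. They then lie in different $(j-1)$-blocks, and $\varrho\ge g_{j-1}$. In both cases the edges have length at most $C\varrho$, which proves the claim. By \eqref{eq:vertices}, the path length between $x$ and $x'$ is at most $C(\varrho+\varrho^k)$. This bound is trivial for two points on one edge.

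\emph{Smoothing.} All corners are right angles. The balls of radius $1/4$ about the vertices are disjoint, and each meets only the edges incident to its center. Cut each corner inside its ball by a congruent copy of one fixed smooth arc. This changes distances and arc lengths by bounded factors, and it gives derivative bounds independent of $J$. Finally, scale by $h_J$. Then \eqref{eq:chord} holds, and $\lambda\ge c\,h_J3^{pJ}$ gives \eqref{eq:length}.
\end{proof}

For $u$ near $\Gamma$, let $\Gamma(\chi(u))$ be the nearest point of the curve, and let $D(u)=\|u-\Gamma(\chi(u))\|^2$. We write $\|\psi\|_{k}$ for the least common bound on the derivatives of $\psi$ of orders $0,\dots,k-1$ and on the Lipschitz constants of those of order $k-1$.

\begin{lemma}\label{lem:valley}
There is $\rho\in(0,1)$ such that the following holds for all large $J$. On the closed $\rho h$-neighborhood $\cT$ of $\Gamma([\lambda/4,3\lambda/4])$, the functions $\chi$ and $D$ are smooth, and
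\begin{equation}\label{eq:tube}
\nabla D\perp\nabla\chi,\quad\|\nabla D\|=2\sqrt D,\quad\tfrac12\le\|\nabla\chi\|\le2.
\end{equation}
For any $A\ge1$ and $\kappa>0$, there is a function $\psi$ on $\R^p$ with $\|\psi\|_k\le CA\kappa h^{1-k}$ whose values and gradients on $\cT$ are those of
\[
\psi_0=\kappa(AD/h-\chi).
\]
\end{lemma}
\begin{proof}
Let $u$ be within $2\rho h$ of $\Gamma(s_0)$, where $s_0\in[\lambda/4,3\lambda/4]$. By \eqref{eq:chord}, every minimizer of $\|u-\Gamma(s)\|^2/2$ satisfies $|s-s_0|\le C\rho h$. This interval is interior to $[0,\lambda]$, because $\lambda/h\to\infty$. For small $\rho$, the second derivative $1-(u-\Gamma(s))^T\Gamma''(s)$ lies in $[1/2,2]$ on the interval, so the minimizer is unique. Implicit differentiation of $(u-\Gamma(\chi))^T\Gamma'(\chi)=0$ gives
\[
\nabla\chi=\frac{\Gamma'(\chi)}{1-(u-\Gamma(\chi))^T\Gamma''(\chi)},\quad\nabla D=2(u-\Gamma(\chi)).
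\]
This proves \eqref{eq:tube}. Put $M=A\kappa h^{1-k}$. Further differentiation gives
\begin{equation}\label{eq:jets}
\|\nabla^j\psi_0\|\le CMh^{k-j},\qquad1\le j\le k,
\end{equation}
throughout the $2\rho h$-neighborhood.

Let $P_{u'}$ be the Taylor polynomial of $\psi_0$ of degree $k-1$ at $u'$. Whitney's extension theorem \cite[Ch.~VI, Thm.~4]{Ste} provides $\psi$ with $\|\psi\|_k\le CM$, matching $\psi_0$ to order $k-1$ on $\cT$, provided that
\[
|\partial^\alpha\psi_0(u)|\le CM,\quad|\partial^\alpha(\psi_0-P_{u'})(u)|\le CM\varrho^{k-|\alpha|}
\]
for all $u,u'\in\cT$ and $|\alpha|<k$, where $\varrho=\|u-u'\|$.

The first condition follows from \eqref{eq:jets} and from $\lambda\le Ch^{1-k}$, which is a consequence of \eqref{eq:chord}. For $\varrho\le\rho h$, the second follows from Taylor's theorem and \eqref{eq:jets}. For $\varrho>\rho h$, \eqref{eq:jets} bounds every term that involves a derivative of positive order, and only $\psi_0(u)-\psi_0(u')$ remains. The nearest points of $u$ and $u'$ on $\Gamma$ are at most $3\varrho$ apart, so \eqref{eq:chord} yields
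\[
|\psi_0(u)-\psi_0(u')|\le\kappa Ah+C\kappa(\varrho+h^{1-k}\varrho^k)\le CM\varrho^k.\qedhere
\]
\end{proof}

We next show that a network can reproduce such a landscape. From here on, $N=d_1=1$, $K=2$, and $d_0=p$. We use the orthonormal coordinates $v_\pm=(v_1\pm v_2)/\sqrt2$ for the output weights. The loss of a sample with input $x$ is
\begin{equation}\label{eq:loss}
\log2\mp z+\log\cosh z,\qquad z=v_-\sigma(u^Tx)/\sqrt2,
\end{equation}
with the upper sign for label $1$ and the lower sign for label $2$.

\begin{lemma}\label{lem:network}
Let $G$ be $2\pi$-periodic in each coordinate with $\|G\|_k\le C_0$, let $\|W^0\|\le C_0$, and define
\[
F(W)=\tfrac12v_-^2-v_-G(u)+\tfrac{\epsilon}{2}\|W\|^2.
\]
There are $R,\Lambda$, depending only on $k,p,\epsilon,C_0$, such that instances in $\cP_k(R,\Lambda)$ with initial point $W^0$ make $\|\nabla f-\nabla F\|$ arbitrarily small on $B(R+1)$.
\end{lemma}
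\begin{proof}
The Fej\'er means of $G$ converge to $G$ in $C^1$, and their partial derivatives up to order $k$ are bounded by $C_0$. We may therefore assume that $G$ is a trigonometric polynomial. Write
\[
G(u)=\sum\nolimits_{\nu\in\cF}c_\nu\cas(\nu^Tu),\qquad\cas=\cos+\sin,
\]
where $\cF=-\cF$ is finite and nonempty. Since $\cas^2z=1+\sin2z$, we have $\sum_\nu\cas^2(\nu^Tu)=|\cF|$.

Fix $\bar\nu>\max_{\cF}\|\nu\|$. For a large integer $M$, set $b=(M|\cF|)^{-1/2}$ and $\sigma(z)=b\cas(\bar\nu z)$. Let $m_\nu$ be an integer nearest to $c_\nu/(\sqrt2b)$, so that $|m_\nu|\le M$ for large $M$. Include the input $\nu/\bar\nu$ in the data $M+m_\nu$ times with label $1$ and $M-m_\nu$ times with label $2$. By \eqref{eq:loss},
\begin{align*}
f(W)-n\log2={}&2M\sum\nolimits_\nu\log\cosh\bigl(bv_-\cas(\nu^Tu)/\sqrt2\bigr)\\
&-v_-G_M(u)+\tfrac{\epsilon}{2}\|W\|^2,
\end{align*}
where $G_M(u)=\sqrt2b\sum_\nu m_\nu\cas(\nu^Tu)$.

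As $M\to\infty$, $G_M$ and each of its derivatives converge uniformly to those of $G$. The first term on the right lies between $0$ and $v_-^2/2$. It equals $v_-^2/2+O(Mb^4)$ in $C^k$ on any bounded set, and $Mb^4\to0$. For large $M$, we thus have $f(W^0)-n\log2\le C$ and
\[
f(W)-n\log2\ge\tfrac{\epsilon}{2}\|W\|^2-(C_0+1)\|W\|,
\]
which determine $R$. Convergence of $f-n\log2$ to $F$ in $C^k(B(R+1))$ gives both $\Lambda$ and the approximation.
\end{proof}

\subsection{Proof of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
\emph{The instance.} Take $h=h_J$ with $J$ large, and put $\kappa=\mu h^{k-1}$. We will choose first $A\ge1$ and then $\mu>0$, both independent of $J$. Until they are chosen, all constants are independent of $A$, $\mu$, and $J$.

We require $\mu A$ to be small enough that $\kappa A\le h$ and that Lemma~\ref{lem:valley} gives $\|\psi\|_k\le1$. Define
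\[
H(u)=\Bigl(\frac{4+\epsilon\|u\|^2-2\psi(u)}{1+\epsilon}\Bigr)^{1/2}.
\]
Multiply $(1+\epsilon)H$ by a fixed smooth cutoff that equals $1$ on $[-2,2]^p$ and is supported in $[-3,3]^p$. Let $G$ be the $2\pi$-periodic extension of the product. Take the initial point
\[
u^0=\Gamma(\lambda/2),\qquad v_-^0=H(u^0),\qquad v_+^0=0.
\]
Both $\|G\|_k$ and $\|W^0\|$ are bounded by a constant. Lemma~\ref{lem:network} therefore fixes $R$ and $\Lambda$, and Lemma~\ref{lem:descent} then fixes $a$.

Write $\xi=v_--H(u)$. For $u\in\cT$, completing the square gives $F=E-\kappa\chi-2$, where
\[
E(W)=\frac{1+\epsilon}{2}\xi^2+\frac{\epsilon}{2}v_+^2+\frac{\kappa A}{h}D(u)\ge0.
\]
The components of $\nabla F$ are $\nabla\psi-(1+\epsilon)\xi\nabla H$, $(1+\epsilon)\xi$, and $\epsilon v_+$. Since $\nabla H$ is bounded on $\cT$, \eqref{eq:tube} shows that $\|\nabla F\|$ is comparable to
\[
\Phi=|\xi|+|v_+|+\kappa+\kappa A\sqrt D/h.
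\]
By Lemma~\ref{lem:network}, we can choose an instance for which
\begin{equation}\label{eq:grad}
\|\nabla f-\nabla F\|\le\kappa,\qquad c_1\Phi\le\|\nabla f\|\le C\Phi
\end{equation}
whenever $W\in B(R)$ and $u\in\cT$. Here $c_1>0$ is a constant.

\emph{The iterates stay in the valley.} Let $\bar E=\kappa Ah\rho^2/4$, and write $E_t$ and $\chi_t$ for the values at $W^t$. Suppose that
\begin{equation}\label{eq:inside}
u^t\in\cT,\qquad E_t\le\bar E,\qquad|\chi_t-\lambda/2|\le\lambda/4.
\end{equation}
Then $\sqrt{D(u^t)}\le\rho h/2$ and $\Phi\le C\sqrt{\kappa Ah}\le Ch\sqrt{\mu A}$. By \eqref{eq:strong} and \eqref{eq:grad}, a sufficiently small $\mu A$ ensures that $\|s_t\|\le\rho^2h/24$. The segment from $u^t$ to $u^{t+1}$ thus lies in $\cT$. From \eqref{eq:tube} and \eqref{eq:grad}, we obtain $|\chi_{t+1}-\chi_t|\le2\|s_t\|$ and
\begin{equation}\label{eq:energy}
E_{t+1}-E_t\le f(W^{t+1})-f(W^t)+3\kappa\|s_t\|.
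\end{equation}

If $E_t\le\bar E/2$, then \eqref{eq:energy} gives $E_{t+1}\le\bar E/2+\kappa h\rho^2/8\le\bar E$. If $E_t>\bar E/2$, then at $W^t$ we have either $\sqrt D\ge\rho h/4$ or
\[
|\xi|+|v_+|\ge c\sqrt{\kappa Ah}\ge c\kappa A.
\]
In both cases $\|\nabla f(W^t)\|\ge c_2\kappa A$ for a constant $c_2>0$. We now fix $A=\max\{1,3/(ac_2)\}$, and then $\mu$ small enough for the requirements above. By \eqref{eq:strong}, the right side of \eqref{eq:energy} is nonpositive, so again $E_{t+1}\le\bar E$. Hence \eqref{eq:inside}, which holds at $t=0$, can first fail only through its last condition.

\emph{Counting the steps.} Let $t^*$ be the first index at which \eqref{eq:inside} fails. For $t<t^*$, we have $\|\nabla f(W^t)\|\ge c_1\kappa$, so $t^*$ is finite by Lemma~\ref{lem:count}. The length $X=\sum_{t<t^*}\|s_t\|$ is at least $\lambda/8$. Summing \eqref{eq:energy}, with $E_0=0\le E_{t^*}$, gives $f(W^0)-f(W^{t^*})\le3\kappa X$. By \eqref{eq:strong} and the Cauchy--Schwarz inequality,
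\[
X^2\le t^*\sum_{t<t^*}\|s_t\|^2\le\frac{3\kappa t^*X}{a},\quad\text{so}\quad t^*\ge\frac{a\lambda}{24\kappa}.
\]
Given a small $\delta$, take the largest $J$ with $c_1\mu h_J^{k-1}\ge\delta$. Since $h_J/h_{J+1}$ is bounded, $\kappa$ and $h^{k-1}$ are both comparable to $\delta$. Substituting \eqref{eq:length} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tanh}]
Let $p=1$, and choose an even $q\ge4$ with $1/(q-1)\le\zeta$. We first construct a local minimizer of order $q$.

For $i=1,\dots,q+1$, take one sample with input $i+bw_i$ and label $1$, and one with input $i$ and label $2$. Here $b>0$ and $w\in\R^{q+1}$ are parameters. Set $\epsilon=b^2$, $v_+=0$, and $v_-=\sqrt2bz$. By \eqref{eq:loss}, the function $(f-n\log2)/b^2$ extends analytically in $(u,z,w,b)$ to $b=0$, where it equals
\[
z^2Q(u)-zG_w(u)+u^2/2,
\]
with
\[
Q(u)=\sum\nolimits_i\tanh^2(iu),\quad G_w(u)=\sum\nolimits_iw_iu\sech^2(iu).
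\]
The function is convex in $z$, and $Q(u)>0$ for $u>0$. Its minimum $\hat g(u;w,b)$ over $z$ is therefore analytic near each point with $u>0$ and $b=0$, and
\[
\hat g(u;w,0)=u^2/2-G_w(u)^2/(4Q(u)).
\]

The analytic functions $u\sech^2(iu)$ have distinct rates of decay, so they are linearly independent, and their Wronskian is nonzero at some $u_0>0$. The map from $w$ to the Taylor coefficients of $G_w$ at $u_0$ of orders $0,\dots,q$ is thus a linear isomorphism. Choose $w^0$ so that these coefficients are those of
\[
\bigl(4Q(u)\,[u^2/2-(u-u_0)^q]\bigr)^{1/2}.
\]
Since $G_{w^0}(u_0)\ne0$, the map from $w$ to the corresponding coefficients of $\hat g(\cdot\,;w,0)$ has an invertible derivative at $w^0$. The implicit function theorem gives $b>0$ and $w$ for which
\[
\hat g(u;w,b)=(u-u_0)^q+O(|u-u_0|^{q+1}).
\]
Fix these values. The optimal $v_+$ is zero, so the reduced objective from the proof of Theorem~\ref{th:upper}(a) is $g=n\log2+b^2\hat g$. In particular, $W^*=(u_0,\phi(u_0))$ is a local minimizer of $f$.

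For small $\varrho>0$, start at $W^0=(u_0+\varrho,\phi(u_0+\varrho))$. All these instances lie in one class $\cP_2(R,\Lambda)$. As in \eqref{eq:reduce}, we have $|g'(u)|\le C\|\nabla f(W)\|$ near $W^*$. On the ball $\|W-W^0\|\le\varrho/2$, it follows that
\[
c_3\varrho^{q-1}\le\|\nabla f(W)\|\le C\varrho
\]
for some $c_3>0$. Let $t^*$ be the first index at which the iterates leave this ball; it is finite by Lemma~\ref{lem:count}. By \eqref{eq:strong}, $\|W^{t^*}-W^*\|\le C\varrho$, so $f(W^{t^*})\ge f(W^*)$. Hence
\[
\frac{\varrho^2}{4}\le t^*\sum_{t<t^*}\|s_t\|^2\le\frac{t^*}{a}\bigl(f(W^0)-f(W^*)\bigr)\le Ct^*\varrho^q.
\]
Choosing $\varrho$ with $c_3\varrho^{q-1}=\delta$ gives $t^*\ge c\,\delta^{-1+1/(q-1)}\ge c\,\delta^{-1+\zeta}$.
\end{proof}

\end{document}
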